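\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dev}{\mathrm{dev}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\title{\Large\textbf{The shortest recurrence for the moments of the squared unimodular random matrix has order $2^{(1+o(1))N^2}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After disproving a conjectured formula for the moments of the squared unimodular random matrix $\rho_N$, Garza Vargas suggested that no nice formula exists. We prove a sharp version of this statement for linear recurrences with polynomial coefficients. As $N\to\infty$, the least order and the least degree of such a recurrence for $k\mapsto\E[\tr(\rho_N^k)]$ are both $2^{(1+o(1))N^2}$. For complex Gaussian entries, order two suffices in every dimension. The lower bound persists if the moments are changed by an error exponentially small in $k$. Both bounds also hold for the number of double directed colored quotients of the $2k$-cycle with $N$ vertices.
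\end{abstract}

\section{Introduction}

Let $U_N$ be an $N\times N$ matrix with independent entries, each uniform on the unit circle, and let $\rho_N=N^{-2}U_NU_N^*$. With $\tr$ the normalized trace, put
$$Q_k(N):=\E[\mathrm{Tr}((U_NU_N^*)^k)]=N^{2k+1}\,\E[\tr(\rho_N^k)].$$
Lakshminarayan, Pucha{\l}a and \.Zyczkowski \cite{LPZ} conjectured that the coefficients of the polynomial $Q_k$ are, up to sign, the entries of the Borel triangle. Garza Vargas \cite{GV} showed that this fails at $k=6$, by means of the identity
\begin{equation}\label{GV}
Q_k(N)=\sum_{j\ge1}\cF(2k,j)\,N(N-1)\cdots(N-j+1).
\end{equation}
Here the edges of a directed $2k$-cycle are colored alternately red and blue. The number $\cF(2k,j)$ counts the partitions of its vertices into $j$ blocks whose quotient is a \emph{double directed colored graph}: for all $u,v$, it has as many red edges from $u$ to $v$ as blue edges from $v$ to $u$. The paper \cite{GV} closes with the belief that neither the moments nor the numbers $\cF(2k,j)$ have a nice general formula. We measure this in the following way.

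\begin{definition}
A \emph{recurrence} for a sequence $(b_k)$ is an identity $\sum_{i=0}^r p_i(k)b_{k+i}=0$, valid for all large $k$, where the $p_i$ are complex polynomials, not all zero. Its \emph{order} is $r$ and its \emph{degree} is $\max_i\deg p_i$.
\end{definition}

When $U_N$ is replaced by a complex Gaussian matrix, the moments satisfy a recurrence of order two for every $N$. This is the analogue, due to Haagerup and Thorbj{\o}rnsen \cite{HT}, of the Harer--Zagier recursion \cite{HZ}. The values conjectured in \cite{LPZ} are rescaled Kesten--McKay moments (compare \cite{MMP}), and they also satisfy a recurrence of order two.

We prove that, for every $\delta>0$ and all sufficiently large $N$, every recurrence for $k\mapsto\E[\tr(\rho_N^k)]$ or for $k\mapsto\cF(2k,N)$ has
$$\text{order}\ \ge 2^{(1-\delta)N^2}\qquad\text{and}\qquad\text{degree}\ \ge 2^{(1-\delta)N^2}$$
(Theorem \ref{lower}). The coefficients may depend on $N$ in any way. The exponent is optimal: for every $N$, each sequence has a recurrence with order and degree at most $2^{N^2+7N+3}$ (Theorem \ref{upper}).

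A recurrence gives a differential equation for the spectral distribution near its right endpoint, which corresponds to the all-ones matrix. In Section 2 we attach a function to each suitable $\pm1$ matrix, and show that analytic continuation acts on these functions by changing the sign of one entry. In Section 3 we use such changes to produce $2^{(1-o(1))N^2}$ independent solutions at a single singular point. Section 4 contains the upper bound.

We know of no published lower bound for these recurrences. Expansions in $1/N$ for the Hermitian unimodular ensemble appear in \cite{JSW}, and minimal equations for particular lattice Green functions have been found by computer, for example in \cite{ZHM}. Several of our tools have precedents. The passage from the BEST theorem to Bessel functions is familiar for Markov loops and local times \cite{LJ,HKST}. That signings of a graph are critical points of its magnetic eigenvalues underlies \cite{B,CdV,ABG}. Proposition \ref{moves} is an explicit formula of Picard--Lefschetz type, in the spirit of \cite{Ph}. The marks and addresses of Section 3.3 are borrowed from graph identification \cite{BES,CFI}, and the upper bound follows Lipshitz's dimension count \cite{Li}.

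\section{The monodromy method}

A \emph{line} of an $N\times N$ matrix is a row or a column. The set $V$ of lines is the vertex set of $K_{N,N}$, and an entry is an edge $e=\{a,b\}$. For a real matrix $x$ let
$$A(x)=\begin{pmatrix}0&x\\x^T&0\end{pmatrix},$$
let $\lambda(x)$ be its largest eigenvalue, and let $\psi(x)$ be a corresponding unit eigenvector. We write $\|x\|_1=\sum_e|x_e|$ and use $\|\cdot\|$ for the operator norm. Inequalities between matrices are entrywise. A \emph{sign matrix} has entries $\pm1$, and $J$ is the all-ones matrix.

\subsection{From a recurrence to a differential equation}

Expanding the trace shows that $2Q_k(N)$ counts the closed walks of length $2k$ in $K_{N,N}$, with a specified start, that cross each edge equally often in both directions. Suppose that $e$ is crossed $m_e$ times in each direction. Let $W$ be the set of visited vertices and $d_v=\sum_{e\ni v}m_e$. By the BEST theorem (see \cite[Section 6.2]{LJ}), the number of such walks is
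$$2k\,\frac{\prod_{v\in W}(d_v-1)!}{\prod_e m_e!^2}\sum_{\tau}\prod_{e\in\tau}m_e ,$$
where $\tau$ runs over the spanning trees of the subgraph induced by $W$. For $j=0,1$ put $B_j(y)=\sum_{m\ge0}m^jy^m/m!^2$, and define
$$\Phi_W(t,\ell)=\sum_\tau\prod_{\{a,b\}\in\tau}B_1(t\ell_a\ell_b)\prod_{\{a,b\}\notin\tau}B_0(t\ell_a\ell_b),$$
using only edges inside $W$. Writing each $(d_v-1)!$ as a Gamma integral gives
\begin{equation}\label{best}
\sum_{k\ge1}\frac{Q_k(N)}{k}t^k=\sum_W\int_{(0,\infty)^W}e^{-\sum_v\ell_v}\,\Phi_W(t,\ell)\prod_{v\in W}\frac{d\ell_v}{\ell_v},
\end{equation}
where $W$ runs over the subsets of $V$ containing a row and a column.

Let $x$ have independent entries with density $\pi^{-1}(1-x_e^2)^{-1/2}$ on $(-1,1)$. Then $B_j(y^2)=\E[(yx_e)^je^{2yx_e}]$ for $j=0,1$. In \eqref{best} put $t=z^{-2}$ and $\ell_v=z\phi_v^2$, with $z>N$, and integrate out the length of $\phi$. We obtain
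\begin{equation}\label{sphere}
\sum_{k\ge1}\frac{Q_k(N)}{k}z^{-2k}=\sum_W c_W\,\E\int_{\Sigma_W}\frac{P_W(\phi,x)\,d\phi}{(z-\phi^TA(x)\phi)^{|W|-1}}.
\end{equation}
Here $c_W>0$, $\Sigma_W$ is the set of nonnegative unit vectors supported on $W$, and
$$P_W(\phi,x)=\sum_\tau\prod_{e\in\tau}x_e\prod_{v\in W}\phi_v^{\deg_\tau(v)-1}.$$
Write $P=P_V$ and
$$u(s)=\E\int_{\Sigma_V}P(\phi,x)\,\mathbf 1\{\phi^TA(x)\phi>s\}\,d\phi .$$
Throughout, differential operators are linear, have polynomial coefficients, and act on distributions.

\begin{lemma}\label{ode}
Fix $N$ and $0<q<1$. Suppose that a sequence $b_k=Q_k(N)+O(q^kN^{2k})$ has a recurrence of order $r$ and degree $g$. Then $\cD u=0$ near $s=N$ for an operator $\cD$ of order $g+2N$ whose leading coefficient has at most $r$ positive zeros, counted with multiplicity.
\end{lemma}

\begin{proof}
Put $\tilde p_i(k)=(k+i)p_i(k)$. The operator $\mathcal L=\sum_i\tilde p_i(-\frac z2\partial_z)\circ z^{2i}$ sends $G(z)=\sum_k b_kz^{-2k}/k$ to a Laurent polynomial. It has order $g+1$, and its leading coefficient is $z^{g+1}$ times a polynomial of degree at most $r$ in $z^2$.

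The error terms contribute to $G$ a function holomorphic near $z=N$. So do the terms $W\ne V$ of \eqref{sphere}, because for them $|\phi^TA(x)\phi|\le\sqrt{N(N-1)}$. The term $W=V$ is a nonzero multiple of the $(2N-2)$-th derivative of the Cauchy transform of the signed measure $-u'$. Hence, near $N$, the jump of $G$ across the real axis is a nonzero multiple of $u^{(2N-1)}$. Take $\cD=\mathcal L\,\partial^{2N-1}$.
\end{proof}

\subsection{The germ of a sign matrix}

Fix $\theta\in(0,1/2)$. In the rest of this section $N$ is large in terms of $\theta$, and
$$D=8\theta^{-4},\qquad \eta=7\theta^{-2}/N .$$

\begin{definition}
A sign matrix $S$ is \emph{good} if $\lambda(S)$ is simple and exceeds the other eigenvalues of $A(S)$ by at least $\theta N$, and $\psi(S)$ can be chosen with all coordinates in $[\theta N^{-1/2},\theta^{-1}N^{-1/2}]$. A sign matrix $T$ is \emph{admissible} if $\|T-S\|_1<D$ for some good $S$.
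\end{definition}

Let $S$ be good. On the complex ball $\|x-S\|_1<2D$ we have $\|A(x)-A(S)\|=O(1)$. By analytic perturbation theory, $\lambda$ and $\psi$ extend holomorphically to this ball, with $\psi^T\psi=1$ and $\|\psi(x)-\psi(S)\|_2=O(1/N)$. For $e=\{a,b\}$ it follows that
\begin{equation}\label{grad}
\partial_e\lambda(x)=2\psi_a(x)\psi_b(x)=(2+o(1))\psi_a(S)\psi_b(S).
\end{equation}
At real points of the ball, therefore,
\begin{equation}\label{gradreal}
\theta^2/N\le\partial_e\lambda(x)\le3\theta^{-2}/N .
\end{equation}

For real $x$ in the ball and $0<w<1$, consider the cap of unit vectors $\phi\in\mathbb R^V$ with $\phi^T\psi(x)>0$ and $\phi^TA(x)\phi>\lambda(x)-w$. Define $H$ by
$$\int_{\rm cap}P(\phi,x)\,d\phi=w^{N-1/2}H(w,x).$$

\begin{lemma}
The function $H$ extends holomorphically to $|w|<1$, $\|x-S\|_1<2D$. Moreover, $H(0,x)>0$ for real $x$ in this ball.
\end{lemma}

\begin{proof}
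Put $\Lambda=\lambda(x)I-A(x)+N\psi(x)\psi(x)^T$ and $\chi=\psi(x)+\psi(S)$. The reflection $O=I-2\chi\chi^T/\chi^T\chi$ maps $\psi(S)^\perp$ to $\psi(x)^\perp$. The cap is parametrized by
$$\phi=\sqrt{1-\omega^T\omega}\;\psi(x)+\omega,\qquad \omega=\sqrt w\,\Lambda^{-1/2}O\xi,$$
with $\xi$ in the real unit ball of $\psi(S)^\perp$. Thus
$$H(w,x)=(N/\det\Lambda)^{1/2}\int P(\phi,x)\,(1-\omega^T\omega)^{-1/2}\,d\xi .$$
For complex $x$, the matrix $\Lambda$ is within $O(1)$ of a real symmetric matrix with eigenvalues at least $\theta N$. So $\Lambda^{-1/2}$ is holomorphic, with norm $O(N^{-1/2})$. The integral is therefore holomorphic in $(\sqrt w,x)$, and it is even in $\sqrt w$ by the symmetry $\xi\mapsto-\xi$.

For real $x$, write $\psi=\psi(x)$. Then $P(\psi,x)\prod_v\psi_v$ is the spanning tree sum with edge weights $\psi_a\psi_bx_e$. The Laplacian with these weights is $\mathrm{diag}(\psi)(\lambda(x)I-A(x))\mathrm{diag}(\psi)$. It is positive semidefinite, and its kernel consists of the constant vectors. The matrix-tree theorem gives $P(\psi,x)>0$.
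\end{proof}

For real $x$ the function $H(\cdot,x)$ does not depend on the choice of $S$. For admissible $T$ and $s>\lambda(T)-\eta$, define
\begin{equation}\label{fT}
f_T(s)=\int_{R_T(s)}\frac{|\lambda(x)-s|^{N-1/2}\,H(\lambda(x)-s,x)}{\prod_e|1-x_e^2|^{1/2}}\,dx,
\end{equation}
where $R_T(s)=\{x\le T:\ \|x-T\|_1<D,\ \lambda(x)>s\}$. This function vanishes for $s\ge\lambda(T)$, and it is unchanged by permuting the rows or columns of $T$.

On $\Sigma_V\times[-1,1]^{N\times N}$, the form $\phi^TA(x)\phi$ attains its maximum $N$ only at $(\psi(J),J)$. By compactness,
\begin{equation}\label{uJ}
u=\pi^{-N^2}f_J\qquad\text{near }s=N .
\end{equation}

We now continue the germ of $f_T$ at $\lambda(T)$ analytically. Let $y$ range over the simplex $y_e\ge0$, $\sum_ey_e=1$. By \eqref{grad}, on the disc $|\varrho|<D$ the map $\varrho\mapsto\lambda(T)-\lambda(T-\varrho y)$ has derivative $(1+o(1))p(y)$, for a real number $p(y)\ge2\theta^2/N$. It therefore has an inverse $\varrho(\cdot,y)$ on the disc of radius $2\eta$. The inverse is real on the real axis, and its derivative is $(1+o(1))/p(y)$.

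Put $\zeta=\lambda(T)-s$ and $\gamma=(N^2-1)/2+N$. Substitute $x=T-\varrho y$ in \eqref{fT}, with $\varrho=\varrho(t\zeta,y)$ and $0<t<1$. For small $\zeta>0$ we get $f_T(s)=\zeta^\gamma\varphi_T(\zeta)$, where
\begin{equation}\label{phi}
\varphi_T(\zeta)=\int_0^1\!\!\int t^{N^2/2-1}(1-t)^{N-1/2}\,\tilde H\,\prod_e y_e^{-1/2}(2-T_e\varrho y_e)^{-1/2}\,dy\,dt
\end{equation}
and
$$\tilde H=\Big(\frac{\varrho}{t\zeta}\Big)^{N^2/2-1}\varrho'(t\zeta,y)\,H((1-t)\zeta,T-\varrho y).$$
The factor $\tilde H$ is bounded and holomorphic for $|\zeta|<\eta$. Also, $\mathrm{Im}\,\varrho$ has the sign of $\mathrm{Im}\,\zeta$. With principal square roots, \eqref{phi} thus defines a holomorphic function near $0$ and in both open half-discs of radius $\eta$. The integrand is positive at $\zeta=0$, so
\begin{equation}\label{pos}
\varphi_T(0)>0 .
\end{equation}

The estimate on $\varrho'$ also gives $|\varrho(t\zeta,y)-\varrho(t\,\mathrm{Re}\,\zeta,y)|\le2|\mathrm{Im}\,\varrho(t\zeta,y)|$, and hence
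$$|2-T_e\varrho(t\zeta,y)y_e|\ge\tfrac13\,|2-T_e\varrho(t\,\mathrm{Re}\,\zeta,y)y_e| .$$
The function $\prod_e|1-x_e^2|^{-1/2}$ is locally integrable. So $\varphi_T$ is locally bounded up to the real axis, and dominated convergence applies. The boundary values $\varphi_T(\zeta\pm i0)$ exist both pointwise and as distributions, and they can be computed under the integral sign.

\subsection{Flips preserve solutions}

We consider formal combinations $c=\sum_Tc_T[T]$ of admissible matrices, and write $f_c=\sum_T c_Tf_T$. We say that $c$ has \emph{level} $\sigma$ if $\lambda(T)=\sigma$ throughout its support.

\begin{definition}
For a nonzero differential operator $\cD$, let $\cK_\sigma(\cD)$ be the space of combinations $c$ of level $\sigma$ such that $\cD f_c=0$ near $\sigma$. Put $\cK(\cD)=\bigoplus_\sigma\cK_\sigma(\cD)$.
\end{definition}

The identity operator is allowed. In that case $\cK(1)$ is the space of linear relations among the germs.

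\begin{lemma}\label{dim}
The dimension of the space of germs $f_c$ at $\sigma$, with $c\in\cK_\sigma(\cD)$, is at most the order of $\cD$. It is also at most the multiplicity $\nu$ of $\sigma$ as a zero of the leading coefficient of $\cD$.
\end{lemma}

\begin{proof}
For the first bound, restrict the germs to a short interval to the left of $\sigma$ on which $\cD$ is nonsingular.

For the second, let $\zeta=\sigma-s$. The distributions $Y_\beta=\zeta_+^\beta/\Gamma(\beta+1)$, extended to all real $\beta$ by differentiation, satisfy
\begin{equation}\label{rules}
\partial_\zeta Y_\beta=Y_{\beta-1},\qquad \zeta Y_\beta=(\beta+1)Y_{\beta+1}.
\end{equation}
Both $f_c$ and $\cD f_c$ are convergent series in the $Y_{\gamma+j}$, with $j\in\mathbb Z$ bounded below. Such a series vanishes only if all its coefficients do.

Write $\cD=\sum c_{ab}\zeta^a\partial_\zeta^b$, of order $d$, and let $w=\max\{b-a:c_{ab}\neq0\}$. Then $w\ge d-\nu$. By \eqref{rules}, $\cD Y_\beta$ equals $I(\beta)Y_{\beta-w}$ plus terms of higher index, where
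$$I(\beta)=\sum_{b-a=w}c_{ab}\,(\beta-b+1)\cdots(\beta-b+a).$$
This is a nonzero polynomial of degree at most $d-w\le\nu$. The lowest index in a nonzero solution is a root of $I$, and the bound follows.
\end{proof}

The distributions $(-1)^jY_{\gamma+j}(-\zeta)$ also obey \eqref{rules}. Hence, for $\varphi$ holomorphic at $0$, we have near $\zeta=0$
\begin{equation}\label{mirror}
\cD\big(\zeta_+^\gamma\varphi(\zeta)\big)=0\iff\cD\big((-\zeta)_+^\gamma\varphi(\zeta)\big)=0 .
\end{equation}

\begin{definition}
A \emph{flip} $S\to S'$ changes the sign of one entry. It goes \emph{down} if that entry was $+1$ and \emph{up} otherwise. Its \emph{price} is $|\lambda(S')-\lambda(S)|$. A \emph{move} is specified by a direction and a set of allowed prices. It is the linear map sending $[S]$ to the sum of $[S']$ over all flips with that direction and an allowed price.
\end{definition}

\begin{proposition}\label{moves}
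If $c\in\cK(\cD)$ is supported on good matrices, then its image under any move lies in $\cK(\cD)$.
\end{proposition}

\begin{proof}
Since $\cK(\cD)$ is graded by level, we may assume that $c$ has a level $\sigma$ and that all prices are allowed. We first treat down flips.

Let $\mathcal T$ be the set of sign matrices $T$ such that $\lambda(T)>\sigma-\eta$, and such that $T\le S$ and $\|T-S\|_1<D$ for some $S$ in the support of $c$. For such an $S$, \eqref{gradreal} gives
\begin{equation}\label{trap}
x\le S,\quad\|x-S\|_1<2D,\quad\lambda(x)>\sigma-\eta\quad\Longrightarrow\quad\|x-S\|_1<D .
\end{equation}
Let $X[T]$ be the sum of the down flips of $T$ whose level exceeds $\sigma-\eta$. By \eqref{trap}, $X$ is a nilpotent operator on $\mathbb C^{\mathcal T}$. Every flip of a good matrix has price less than $\eta$, so $Xc$ is the image of $c$ under the move.

For $T\in\mathcal T$ we define three functions on $(\sigma-\eta,\infty)$, and extend the definitions linearly. With $\zeta=\lambda(T)-s$, let $F_T^\pm(s)=\zeta^\gamma\varphi_T(\zeta\pm i0)$ for $\zeta>0$, and let $F_T^\pm(s)=0$ otherwise. Let $I_T(s)$ be the part of the integral \eqref{fT} in which $x_e>-1$ whenever $T_e=1$.

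In the limit of \eqref{phi}, the factor $2-T_e\varrho y_e$ is negative exactly when $T_e=1$ and $x_e<-1$. Each such entry contributes a phase $\pm i$. Split $R_T(s)$ according to the set of these entries, and let $T'$ be the matrix obtained by flipping them. By \eqref{trap}, the corresponding piece is exactly the domain of $I_{T'}(s)$. A set of $j$ entries can be flipped in $j!$ orders, so
$$F_a^\pm=I_{\exp(\pm iX)a},\qquad\text{and hence}\qquad F_a^+=F^-_{\exp(2iX)a}\qquad(a\in\mathbb C^{\mathcal T}).$$

We claim that, for either sign, $a\in\cK(\cD)$ if and only if $\cD F_a^\pm=0$ on $(\sigma-\eta,\infty)$. Suppose that $a\in\cK(\cD)$ has a single level. The equation holds near that level, and trivially above it. It extends to the half-discs by analytic continuation, and then to the boundary values. This proves one direction. Conversely, suppose that $\cD F_a^\pm=0$. Near the highest level occurring in $a$, only the component of that level contributes, so this component lies in $\cK(\cD)$. Subtract it and repeat.

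It follows that $\cK(\cD)\cap\mathbb C^{\mathcal T}$ is invariant under $\exp(2iX)$. The logarithm of a unipotent operator is a polynomial in that operator. So the space is invariant under $X$, as required.

For up flips, reverse the inequalities and work on $(-\infty,\sigma+\eta)$ with the functions $(-\zeta)_+^\gamma\varphi_T(\zeta\pm i0)$. By \eqref{mirror}, their germs define the same space $\cK(\cD)$. The substitution leading to \eqref{phi} now represents them by the integrand of \eqref{fT} on
$$\{x\ge T:\ \|x-T\|_1<D,\ \lambda(x)<s\},$$
with a phase $\mp i$ for each entry having $T_e=-1$ and $x_e>1$. The rest of the argument is unchanged.
\end{proof}

\section{The lower bound}

A move selects entries only through their prices. We will show that this is enough to reach many matrices from $J$, and then to separate them from one another.

Fix $\varepsilon\in(0,1/10)$ and take $\theta=\varepsilon/3$. Constants may depend on $\varepsilon$, and $N$ is large. We write $\cK=\cK(\cD)$ for an arbitrary nonzero $\cD$; no constant depends on $\cD$. Put
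$$m=\lfloor N^{1/3}\rfloor,\qquad n=N-m,\qquad d^*=\lfloor(1-\varepsilon)n/2\rfloor .$$
The first $n$ rows and first $n$ columns are the \emph{core} lines, and the other lines are \emph{spare}. An entry is in the core if both its lines are.

\subsection{Regular matrices and their prices}

For $0\le d\le d^*$, let $\Omega_d$ be the set of sign matrices whose negative entries all lie in the core, with exactly $d$ in each core line. Let $\bar S_d$ equal $1-2d/n$ on the core and $1$ elsewhere. For $S\in\Omega_d$ put $\dev(S)=\|S-\bar S_d\|$. We always have $\dev(S)\le2d$. Call $S$ \emph{flat} if $\dev(S)\le\varepsilon n/2$.

The nonzero eigenvalues of the symmetric matrix $\bar S_d$ are those of $\left(\begin{smallmatrix}n-2d&m\\n&m\end{smallmatrix}\right)$. The larger eigenvalue $\lambda_d$ of this matrix lies in $[\varepsilon n,N]$, and the other is $O(m)$. The top eigenvector $\psi^d$ of $A(\bar S_d)$ takes a value $\alpha=(1+o(1))(2N)^{-1/2}$ on core lines and the value $\mu\alpha$ on spare lines, where
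$$\mu=1+2d/\lambda_d\in[1+2d/N,\ 1+1/\varepsilon].$$
Consider the vectors that are constant on each of the four classes of lines. The matrix $A(S-\bar S_d)$ vanishes on them, and $A(\bar S_d)$ vanishes on their orthogonal complement. So a flat $S\in\Omega_d$ has $\lambda(S)=\lambda_d$, $\psi(S)=\psi^d$, and spectral gap at least $\varepsilon n/2$.

\begin{lemma}\label{price}
Let $S_0\in\Omega_d$ be flat, let $\psi=\psi^d$, and let $S\to S'$ flip the entry $\{a,b\}$. Suppose that there are at most $M$ entries at which $S$ or $S'$ differs from $S_0$, with at most $h\le m$ in each line. Then $S$ and $S'$ are good, and the price is
$$4\psi_a\psi_b\Big(1+z_a+z_b+O\big(\sqrt{hM}\,N^{-3/2}\big)\Big),\qquad z_v=\frac{\big(A(\frac{S+S'}2-S_0)\psi\big)_v}{\lambda_d\psi_v}.$$
\end{lemma}

\begin{proof}
We may assume that $h\le M\le Nh$. Put $\kappa=\sqrt{hM}N^{-3/2}=o(1)$, and let $x$ lie on the segment from $S$ to $S'$. Then $\|A(x-S_0)\|\le2h$ and
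$$\|(A(x)-\lambda_d)\psi\|_2=\|A(x-S_0)\psi\|_2=O(N\kappa).$$
Expanding $\psi$ in eigenvectors of $A(x)$ and using the gap, we get $\|\psi(x)-\psi\|_2=O(\kappa)$ and $\lambda(x)=\lambda_d+O(N\kappa)$. In the identity
$$\lambda(x)\psi(x)=\lambda_d\psi+A(x-S_0)\psi+A(x)(\psi(x)-\psi),$$
each coordinate of the last term is $O(\sqrt N\kappa)$. Therefore
\begin{equation}\label{vec}
\frac{\psi_v(x)}{\psi_v}=1+\frac{(A(x-S_0)\psi)_v}{\lambda_d\psi_v}+O(\kappa).
\end{equation}
The middle term is $O(h/N)$, which proves goodness. This term is affine in $x$, and $h^2/N^2\le\kappa$. Integrating $2\psi_a(x)\psi_b(x)$ along the segment gives the price.
\end{proof}

\subsection{Reaching regular matrices}

Say that $S'\in\Omega_{d+1}$ \emph{extends} $S\in\Omega_d$ if $S'\le S$. The new negative entries then form a perfect matching of the core, and $\dev(S')\le\dev(S)+2$.

\begin{lemma}\label{layer}
There is a constant $d_0\geq 1$ with the following property. Let $d_0\le d<d^*$, and let $c\in\cK$ be nonnegative and supported on matrices of $\Omega_d$ with $\dev\le3\varepsilon n/8$. Then some nonnegative $c'\in\cK$ has as its support exactly the extensions of the matrices in the support of $c$.
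\end{lemma}

\begin{proof}
Apply $n$ down moves, allowing the prices in $4\alpha^2[1-C/N,\,1+C/N]$. By Lemma \ref{price} with $h=1$ and $M=n$, we can choose the constant $C$ so that flipping any perfect matching of positive core entries is allowed.

We next choose constants $h_0$ and $d_0$ so that every allowed sequence stays in the core and uses each line at most $h_0$ times. Suppose that this holds so far, and apply Lemma \ref{price} with $h=h_0+1$ to the next flip. A core entry in a line already used $h_0$ times has price at most
$$4\alpha^2\big(1-2h_0/N+O(\sqrt{h_0+1}/N)\big),$$
which is too low if $h_0$ is large. An entry outside the core has price at least
$$4\alpha^2(1+2d_0/N)\big(1-O(h_0/N)\big),$$
which is too high if $d_0$ is large in terms of $h_0$. All matrices reached are thus good, and Proposition \ref{moves} applies at every step.

Let $c'$ be the component of level $\lambda_{d+1}$ of the result. Each matrix $S'$ reached has $n(d+1)$ negative entries, all in the core. Hence $(\psi^{d+1})^TA(S')\psi^{d+1}=\lambda_{d+1}$. If $\lambda(S')=\lambda_{d+1}$, then $\psi^{d+1}$ is an eigenvector of $A(S')$, and this forces $S'\in\Omega_{d+1}$. Conversely, all the extensions are flat, so they have this level.
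\end{proof}

\begin{lemma}\label{start}
If $[J]\in\cK$, then some nonnegative element of $\cK$ has support $\Omega_{d_0}$.
\end{lemma}

\begin{proof}
View the negative entries of a sign matrix as a graph on $V$. Consider a flip between graphs with degrees at most $2d_0+1$, and a point $x$ on the corresponding segment. Lemma \ref{price} applies with $S_0=J$, and \eqref{vec} gives $\psi_v(x)=(2N)^{-1/2}(1+O(1/N))$. Insert this into the right side of
$$\lambda(x)\psi(x)=A(J)\psi(x)+A(x-J)\psi(x).$$
The first term is constant on the rows and constant on the columns. The row part and the column part of $\psi(x)$ each have squared norm $1/2$. It follows that
$$\psi_v(x)=(2N)^{-1/2}\big(1-(w_v-\bar w)/N+O(N^{-2})\big),$$
where $w_v=\sum_{e\ni v}(1-x_e)$ and $\bar w$ is the average of the $w_v$. So flipping $\{a,b\}$ has price
$$\frac2N\Big(1-\frac{2(\deg a+\deg b+1)}N+\frac{4M}{N^2}+O(N^{-2})\Big),$$
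where the degrees and the number $M$ of edges are computed without $\{a,b\}$. Along a sequence of moves from $J$ the number $M$ is known, so each move can prescribe the sum $\deg a+\deg b$.

For $t=0,\dots,d_0-1$ in turn, make $n$ down moves with sum $2t$. Degrees stay below $2d_0$. Every resulting graph has $nd_0$ edges and
$$\sum_v(\deg v)^2=n\sum_{t<d_0}(4t+2)=2nd_0^2 .$$
Every member of $\Omega_{d_0}$ occurs, because a regular bipartite graph decomposes into perfect matchings.

Now make $m$ down moves and then $m$ up moves, all with sum $0$. These add $m$ isolated edges and remove $m$ isolated edges. A graph survives, up to permuting rows and columns, exactly when it has at least $m$ isolated rows and $m$ isolated columns. For such a graph, Cauchy--Schwarz gives $\sum(\deg v)^2\ge nd_0^2$ on each side. Equality must hold, so the graph is a permuted copy of a member of $\Omega_{d_0}$. Permuted copies have the same germ, so we may replace each survivor outside $\Omega_{d_0}$ by a copy inside it.
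\end{proof}

\subsection{Separating regular matrices}

\begin{lemma}\label{sep}
Let $\varepsilon n/8\le d\le d^*$. The flat matrices of $\Omega_d$ can be partitioned into classes, independently of $\cD$, so that the following hold.
\begin{enumerate}
\item[(i)] If $c\in\cK$ is supported on flat matrices of $\Omega_d$, then its restriction to each class lies in $\cK$.
\item[(ii)] Two matrices in one class differ in $o(n^2)$ entries, after permuting core rows and core columns and possibly transposing. The bound is uniform in $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Markings.} Put $K=\lceil\log^2N\rceil$, $L=2K+2$, and
$$h_t=10(10L^3-2Lt^2-t),\qquad 1\le t\le L .$$
These numbers are decreasing multiples of $10$, and their total is $o(m)$. The sums $h_s+h_t$ with $s<t$ all exceed $h_1$. They are distinct, since such a sum determines $s+t$ and $s^2+t^2$.

A \emph{$t$-marking} of a flat $S_0\in\Omega_d$ is obtained as follows. Choose distinct core lines $v_1,\dots,v_t$. For each $s\le t$, make negative $h_s$ entries of $v_s$ that lie in spare lines, using no spare line twice. We call these entries \emph{marks}. The marked matrix determines $S_0$ and $v_1,\dots,v_t$.

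Lemma \ref{price}, with $h=M=m$, applies to every flip considered below, with relative error $o(1/N)$. An entry lying in $j$ spare lines has price $(4+o(1))\alpha^2\mu^j$. Since $\mu\ge1+\varepsilon/5$, the price distinguishes the cases $j=0,1,2$. We need two finer estimates.

First, suppose that the core is unchanged. Take an entry joining a core line with $i$ marks to a spare line with $j\in\{0,1\}$ marks, not counting the entry itself. Its price is
\begin{equation}\label{p1}
4\mu\alpha^2\Big(1-\frac{(2i+1)\mu+(2j+1)/\mu+o(1)}{\lambda_d}\Big).
\end{equation}
The numbers $i\mu+j/\mu$ are separated by at least $\min(1/\mu,\mu-1/\mu)$, which is bounded away from zero. So the price determines $(i,j)$.

Second, suppose that at most one core entry of a marking has been flipped. A core entry whose lines carry $i$ and $i'$ marks has price
\begin{equation}\label{p2}
4\alpha^2\Big(1-\frac{2\mu(i+i')+\vartheta}{\lambda_d}\Big),\qquad|\vartheta|\le5 .
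\end{equation}
As $i+i'$ is a multiple of $10$, the price determines it.

\emph{Observables.} Call a function on the set of all $t$-markings \emph{observable} if, for every $\cD$, multiplication by it preserves the subspace of $\cK(\cD)$ supported on $t$-markings. Observables form an algebra. By polynomial interpolation, any function of finitely many observables is observable. There are two further rules.

\begin{enumerate}
\item[(a)] For $s<s'\le t$, the function $A(S_0)_{v_sv_{s'}}$ is observable.

Indeed, use \eqref{p2} to make a down move and then an up move, both with $i+i'=h_s+h_{s'}$. Only the entry $\{v_s,v_{s'}\}$ can qualify. The composition multiplies by the indicator of $A(S_0)_{v_sv_{s'}}=1$. The opposite order gives the indicator of $A(S_0)_{v_sv_{s'}}=-1$.

\item[(b)] If $F$ is observable on $t$-markings, then the sum of $F$ over all ways of adding the $t$-th line and its marks is observable on $(t-1)$-markings.

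Indeed, use \eqref{p1} to make down moves with $(i,j)=(0,0),(1,0),\dots,(h_t-1,0)$. The first move selects any unmarked core line. The others must stay in that line, because the earlier lines carry more than $h_t$ marks. So each $t$-marking that completes the given one arises $h_t!$ times. Multiply by $F$, and make the corresponding up moves in reverse order. These can only remove the marks of $v_t$, and they do so in $h_t!$ ways. The composition is multiplication by $h_t!^2$ times the required sum.
\end{enumerate}

\emph{The classes.} Consider the $2K$-markings in which $v_1,\dots,v_K$ lie on one side of $K_{N,N}$ and $v_{K+1},\dots,v_{2K}$ lie on the other. This condition is observable by (a). The \emph{address} of an unmarked core line $v$ is the vector $(A(S_0)_{vv_s})_{s\le2K}$. The \emph{profile} of the marking records, for each pair of addresses and each sign, the number of pairs $(v,v')$ of unmarked core lines with these addresses for which $A(S_0)_{vv'}$ has that sign.

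Each of these numbers is observable. To see this, apply (a) to $(2K+2)$-markings and then apply (b) twice. The result is the desired number times the number of choices of marks for the last two lines. That factor is positive and depends only on the two addresses, since an address tells whether the line is on the side of $v_1$.

Applying (b) another $2K$ times shows that having a marking with a given profile is an observable property of $S_0$. Put two matrices in the same class if they have the same set of profiles. Then (i) holds.

For (ii), let $S$ and $S'$ lie in one class. If two core rows of $S$ differ in more than $3n\log n/K$ places, they agree on a random set of $K$ core columns with probability at most $n^{-3}$. The same holds with rows and columns exchanged. So we can mark $K$ rows and $K$ columns of $S$ in such a way that lines with equal addresses differ in $o(n)$ places.

The addresses divide the unmarked part of the core into blocks. Choose independently a uniform representative for each address, and replace each entry $S_{ij}$ by $S_{i'j'}$, where $i'$ and $j'$ represent $i$ and $j$. For a uniform pair $(i,j)$, each of the events $S_{ij}\ne S_{i'j}$ and $S_{i'j}\ne S_{i'j'}$ has probability $o(1)$. Thus the unmarked core of $S$ is within $o(n^2)$ entries of a sign matrix that is constant on blocks.

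The matrix $S'$ has a marking with the same profile. After permuting and possibly transposing, it has the same blocks, with the same number of positive entries in each. It is therefore at the same distance from that block matrix. The marked lines contain only $O(Kn)$ entries, and (ii) follows.
\end{proof}

By (ii), each class has $2^{o(n^2)}$ members. Bounding the operator norm by the Frobenius norm, we also see that $\dev$ varies by $o(n)$ within a class.

\subsection{Counting the solutions}

A \emph{chain} is a sequence $J=S_0,S_1,\dots,S_{d^*}$ in which each $S_d\in\Omega_d$ extends the preceding matrix. Call the chain \emph{balanced} if $\dev(S_d)\le\varepsilon n/4$ for all $d$.

\begin{lemma}\label{count}
At least $\binom n{d^*}^n2^{-o(n^2)}$ matrices are the last term of a balanced chain.
\end{lemma}

\begin{proof}
We follow the usual estimate for Latin rectangles. By the theorems of Egorychev--Falikman and Bregman \cite[Chapters 11 and 12]{vLW}, the number of perfect matchings of a $t$-regular bipartite graph on $n+n$ vertices lies between $n!(t/n)^n$ and $(t!)^{n/t}$. In particular it lies between $(t/e)^n$ and $(t/e)^n(e\sqrt t)^{n/t}$. Note that $\prod_{t\le n}(e\sqrt t)^{n/t}=e^{O(n\log^2n)}$.

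Choosing the matchings one at a time, we find at least $\big(e^{-d^*}n!/(n-d^*)!\big)^n$ chains. The number of chains through a given $S\in\Omega_d$ is at most
$$\Big(e^{-d^*}\,\frac{d!\,(n-d)!}{(n-d^*)!}\Big)^ne^{O(n\log^2n)}.$$
So a uniformly random chain satisfies
\begin{equation}\label{spread}
\mathbb P(S_d=S)\le\binom nd^{-n}e^{O(n\log^2n)} .
\end{equation}

Compare this with the model in which each core entry is negative independently with probability $d/n$. There each $S\in\Omega_d$ has probability at least $(n+1)^{-n}\binom nd^{-n}$, because $d$ is a mode of the binomial distribution. Hoeffding's inequality, applied on two $1/4$-nets of the unit sphere, shows that $\|S-\bar S_d\|>\varepsilon n/4$ has probability at most $81^ne^{-\varepsilon^2n^2/128}$ in this model.

By \eqref{spread} and a union bound over $d$, a random chain is balanced with probability $1-o(1)$. Applying \eqref{spread} once more, with $d=d^*$, proves the lemma.
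\end{proof}

We can now prove the main result.

\begin{theorem}\label{lower}
For every $\delta>0$ there is an $N_0$ such that the following holds for all $N\ge N_0$. Let $(b_k)$ satisfy
$$b_k=\E[\tr(\rho_N^k)]+O(q^k)\qquad(k\to\infty)$$
for some $0<q<1$, where $q$ and the implied constant may depend on $N$. Then every recurrence for $(b_k)$ has both order and degree at least $2^{(1-\delta)N^2}$. The same bounds hold for $k\mapsto\cF(2k,N)$.
\end{theorem}

\begin{proof}
Suppose that $(b_k)$ has a recurrence of order $r$ and degree $g$. Then so does $(N^{2k+1}b_k)$. Let $\cD$ be the operator of Lemma \ref{ode}. By \eqref{uJ}, $[J]\in\cK(\cD)$.

For $d_0\le d\le d^*$ we construct a nonnegative $c_d\in\cK(\cD)$ with two properties: it is supported on matrices of $\Omega_d$ with $\dev\le3\varepsilon n/8$, and its support contains the $d$-th term of every balanced chain. Lemma \ref{start} gives $c_{d_0}$. Given $c_d$, Lemma \ref{layer} gives an element $c'$ supported on flat matrices of $\Omega_{d+1}$. If $d+1\le\varepsilon n/8$, take $c_{d+1}=c'$; this works because $\dev\le2(d+1)$. Otherwise, restrict $c'$ to the classes that contain a matrix with $\dev\le\varepsilon n/4$. By Lemma \ref{sep}, the restriction lies in $\cK(\cD)$ and has both properties.

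Let $c^{(1)},\dots,c^{(R)}$ be the nonzero restrictions of $c_{d^*}$ to single classes. They lie in $\cK(\cD)$ and have the common level $\lambda_{d^*}>0$. By Lemmas \ref{sep} and \ref{count},
$$\log_2R\ge\Big(\mathsf h\Big(\frac{1-\varepsilon}2\Big)-o(1)\Big)N^2,$$
where $\mathsf h$ is the binary entropy function.

The germs of the $c^{(i)}$ are linearly independent. Indeed, a linear relation means that $\sum_ia_ic^{(i)}\in\cK(1)$. Lemma \ref{sep}, applied to the identity operator, then gives $a_ic^{(i)}\in\cK(1)$ for each $i$. But $c^{(i)}$ is nonzero and nonnegative, so its germ is nonzero by \eqref{pos}. Thus $a_i=0$.

Lemma \ref{dim} now yields $r\ge R$ and $g+2N\ge R$. Since $\mathsf h(1/2)=1$, the first assertion follows by taking $\varepsilon$ small in terms of $\delta$.

Finally, binomial inversion of \eqref{GV} gives
\begin{equation}\label{inv}
N!\,\cF(2k,N)=\sum_{j=1}^N(-1)^{N-j}\binom NjQ_k(j).
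\end{equation}
Since $0\le Q_k(j)\le j^{2k}$, the right side is $Q_k(N)+O((N-1)^{2k})$. So the first assertion applies to $N^{-2k-1}N!\,\cF(2k,N)$.
\end{proof}

\section{The upper bound}

The functions $B_0$ and $B_1$ satisfy $yB_0'=B_1$ and $yB_1'=yB_0$. Differentiating \eqref{best} therefore produces only two Bessel factors for each of the $N^2$ entries. This leads to a matching upper bound.

\begin{theorem}\label{upper}
For every $N\ge1$, each of the sequences $k\mapsto\E[\tr(\rho_N^k)]$ and $k\mapsto\cF(2k,N)$ has a recurrence with both order and degree at most $2^{N^2+7N+3}$.
\end{theorem}

\begin{proof}
For arbitrary constants $\beta_W$, put
$$\Phi(t,\ell)=e^{-\sum_{v\in V}\ell_v}\sum_W\beta_W\,\Phi_W(t,\ell)\prod_{v\notin W}\ell_v=\sum_k\Phi^{(k)}(\ell)\,t^k .$$
Each $\Phi^{(k)}$ is $e^{-\sum_v\ell_v}$ times a polynomial divisible by $\prod_v\ell_v$. Hence
$$a_k(s)=\int_{(0,\infty)^V}\Phi^{(k)}(\ell)\prod_v\ell_v^{s_v-1}\,d\ell$$
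is holomorphic near $s=0$. By \eqref{best} and \eqref{inv}, the $\beta_W$ can be chosen so that $ka_k(0)=Q_k(N)$, or so that $ka_k(0)=\cF(2k,N)$.

Let $R=2^{N^2+7N+2}$, and consider the functions
$$t^i(t\partial_t)^j\prod_{v\in V}(\ell_v\partial_{\ell_v})^{\kappa_v}\,\Phi,\qquad 0\le i,j\le R,\quad\kappa_v\ge0,\quad\sum_v\kappa_v\le R .$$
There are $(R+1)^2\binom{R+2N}{2N}$ of them. Each is a combination of the products $e^{-\sum_v\ell_v}\prod_{e\subset W}B_{j_e}(t\ell_a\ell_b)$, where $e=\{a,b\}$ and $j_e\in\{0,1\}$. There are at most $4^N2^{N^2}$ such products. The coefficients are polynomials of degree at most $3R$ in $t$ and total degree at most $4R+2N$ in $\ell$. So all our functions lie in a space of dimension at most
$$4^N2^{N^2}(3R+1)\binom{4R+4N}{2N}\le100^N2^{N^2}(3R+1)\binom{R+2N}{2N}<(R+1)^2\binom{R+2N}{2N}.$$
They are therefore linearly dependent over $\mathbb C$.

Take the coefficient of $t^k$ in a nontrivial relation and integrate against $\prod_v\ell_v^{s_v-1}$. Integration by parts replaces $\ell_v\partial_{\ell_v}$ by $-s_v$, and we get
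$$\sum_{i=0}^Rp_i(k,s)\,a_{k-i}(s)=0\qquad(k>R).$$
The polynomials $p_i$ are not all zero, and they have degree at most $R$ in $k$. Restrict to a line $s=ws_0$ on which they do not all vanish identically. Divide by their largest common power of $w$, and let $w\to0$. This gives a recurrence for $a_k(0)$ with order and degree at most $R$. Clearing the denominators $k-i$ gives a recurrence for $ka_k(0)$ of degree at most $2R$. The factor $N^{-2k-1}$ changes neither order nor degree.
\end{proof}

\section{Final remarks}

Theorem \ref{lower} shows that the formula conjectured in \cite{LPZ} cannot be repaired while keeping a short recurrence, even if one asks only for an error exponentially small in $k$. In particular, neither $Q_k(N)$ nor $\cF(2k,N)$ satisfies a single nonzero recurrence in $k$ with coefficients polynomial in $k$ and $N$. This excludes any formula from which creative telescoping would produce such a recurrence. It does not exclude formulas whose number of sums or integrals grows with $N$, such as \eqref{best}.

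The number $Q_k(N)/N$ also counts the closed walks of length $2k$ from a vertex in the maximal abelian cover of $K_{N,N}$. A differential equation of order $g$ for a power series gives a recurrence of degree at most $g$ for its coefficients. Conversely, a recurrence of degree $g$ gives a homogeneous equation of order at most $g+1$. Our theorems therefore show that the minimal differential equation of the Green function of this lattice has order $2^{(1+o(1))N^2}$.

The lower bound is asymptotic. We have not estimated $N_0$, and we do not determine the size of the second term in the exponent.

\end{document}
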